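# Accelerating Gradient Descent via Iterate Averaging: From the Silver Rate to Nesterov's Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Averaging or extrapolating the iterates of gradient descent (GD) costs no extra gradients, and on quadratics it yields the optimal rate $O(1/n^2)$. For general smooth convex functions, recent work shows that the last iterate of GD with predetermined stepsizes cannot improve on the silver exponent $p=\log_2(1+\sqrt2)\approx1.27$. Whether a combination of the iterates can do better has remained open. We prove that it cannot: every nonnegative stepsize schedule, followed by *any* output rule, has worst-case error at least $n^{-p}$ up to a polylogarithmic factor. We then determine what is gained by restarting GD from the averaged point. For deterministic methods that split $n$ gradient evaluations into $R$ runs of GD, the optimal error is $R^{p-2}n^{-p}$, up to a factor polylogarithmic in $n/R$. This rate interpolates between the silver rate ($R=1$) and Nesterov's rate ($R=n$). In particular, the rate $O(1/n^2)$ requires $\Omega(n)$ restarts.

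## 1. Introduction

Gradient descent with a constant stepsize minimizes a smooth convex function at rate $O(1/n)$. Momentum improves this to the optimal $O(1/n^2)$ (Nesterov, 1983; Nemirovski & Yudin, 1983). Part of this gain is available from stepsizes alone. The silver schedule of Altschuler & Parrilo (2025) attains $O(n^{-p})$ with $p=\log_2(1+\sqrt2)$; see also Grimmer et al. (2024) and Zhang & Jiang (2024). Ma & Chen (2026) proved that predetermined stepsizes cannot reach Nesterov's rate. Ye & Liu (2026) and Jeong & Hong (2026) then showed that the silver exponent is optimal.

These lower bounds concern the last iterate, whereas many methods return a combination of iterates. On a quadratic, a signed average of constant-stepsize iterates can reproduce any Krylov method, so a single averaging step gives full acceleration. This is the basis of nonlinear acceleration (Scieur et al., 2016). Methods such as Lookahead (Zhang et al., 2019) also restart the optimizer from the average.

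The closest work on the worst-case value of such operations is by Luner & Grimmer (2024). For short constant stepsizes, they show that convex averaging does not help and that a simple extrapolation improves a lower-order term. Terminal and periodic extrapolation are studied further in arXiv:2612.21818. For general schedules, Ma & Chen (2026) point out that modified outputs fall outside their result. To our knowledge, the best lower bound covering all schedules and all output rules is still the classical $\Omega(1/n^2)$. We therefore ask:

*How much acceleration can be obtained by combining the iterates of gradient descent, and how often must they be combined?*

We answer both parts, up to logarithmic factors.

1. For every schedule, we construct one function on which all iterates have error $\tilde\Omega(n^{-p})$ simultaneously (Theorem 1).
2. We show that no output rule improves the silver exponent, even if it is nonlinear and uses all observed values and gradients (Theorem 2 with $R=1$).
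3. We prove the lower bound $\tilde\Omega(R^{-2}T^{-p})$ for $R$ runs of length $T$. The starting point and the schedule of each run may depend arbitrarily on the earlier runs (Theorem 2).
4. We attain $O(R^{-2}T^{-p})$ with a fixed schedule and a two-point signed average between runs (Theorem 3).

Our analysis shows that a schedule whose stepsizes sum to much more than $T^p$ can be made to amplify the error. We use the amplified error to hide the rest of the objective from the method, so that a whole run reveals only $O(\log T)$ pieces of a classical hard function.

## 2. Preliminaries

Let $\mathcal F_d(L,D)$ be the set of convex $L$-smooth functions $f:\mathbb R^d\to\mathbb R$ that have a minimizer of norm at most $D$, and let $f_*=\min f$. Throughout,

$$\rho=1+\sqrt2,\qquad p=\log_2\rho,\qquad \nu=1/p .$$

The letters $c$ and $C$ denote positive absolute constants whose values may change.

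**Gradient descent with averaging.** An *$(R,T)$-method* works in $R$ rounds. At the start of a round it chooses a point $x_0\in\mathbb R^d$ and stepsizes $h_1,\dots,h_{T-1}\ge0$. It then observes the value and the gradient of $f$ at $x_0,\dots,x_{T-1}$, where

$$x_k=x_{k-1}-h_k\nabla f(x_{k-1}).$$

After the last round it outputs a point $\hat x$. Each choice, including the output, is an arbitrary deterministic function of $L$, $D$ and the earlier observations. The stepsizes need not be bounded.

The case $R=1$ is GD with a predetermined schedule and any output rule. The case $T=1$ contains every deterministic first-order method. Intermediate cases include full-gradient Lookahead, periodic extrapolation and restarted nonlinear acceleration.

**Smooth convex functions.** If $f$ is convex and $L$-smooth, then

$$f(x)\ge f(y)+\langle\nabla f(y),x-y\rangle+\tfrac1{2L}\|\nabla f(x)-\nabla f(y)\|^2. \tag{1}$$

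If also $f\ge0$, then $\|\nabla f\|^2\le2Lf$. Replacing $f$ by $a^2f(\cdot/a)$ preserves smoothness and multiplies GD paths by $a$.

**Moreau envelopes.** For convex $G:\mathbb R^d\to\mathbb R$, the envelope $f(x)=\min_y\{G(y)+\frac12\|x-y\|^2\}$ is convex and $1$-smooth. It has the same minimizers and minimum as $G$, and

$$g=\nabla f(x)\iff g\in\partial G(x-g),\qquad\text{in which case}\quad f(x)=G(x-g)+\tfrac12\|g\|^2. \tag{2}$$

We call $x-g$ the *proximal point* of $x$. For a compact convex set $K\ni0$, the function

$$F_K(x)=\max_{g\in K}\{\langle g,x\rangle-\tfrac12\|g\|^2\}$$

is nonnegative, convex and $1$-smooth. Its gradient is the Euclidean projection onto $K$.

## 3. The acceleration attainable by iterate averaging

We first treat the iterates of one run, then arbitrary methods, and finally give a matching algorithm.

### 3.1. The error along a whole GD path

**Theorem 1 (One hard function for all iterates).** *For every $T\ge1$ there is a number $V=V(T)$, with $3T\le V\le CT^p\log^C(3T)$, such that the following holds.*

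*Let $h_1,\dots,h_m\ge0$ with $0\le m\le T$, and put $S_k=h_1+\dots+h_k$. There is a convex $\frac12$-smooth function $\psi\ge0$, in dimension at most $(T+1)^2$, that vanishes at a point $z_*$ with $\|z_*\|^2\le3$. There is also a partition of $\{0,\dots,m\}$ into consecutive intervals $E_0,E_1,\dots$, called epochs, such that:*

1. *$|S_k-S_{k'}|\le V$ whenever $k$ and $k'$ lie in the same epoch.*
2. *The GD path of $\psi$ from $z_0=0$ satisfies*
$$\psi(z_k)\ge\Big(\frac32\Big)^j\,\frac{V+S_k}{V^2}\qquad\text{for all }k\in E_j .$$

The proof is in Appendix C.1.

In particular, every iterate has error at least $1/V$. The second claim also shows that the guaranteed error grows with the total stepsize spent. This growth is what allows us to handle restarts.

### 3.2. The limit of averaging and restarting

**Theorem 2 (Lower bound for all averaging rules).** *Let $R,T\ge1$ and $d\ge CRT^2$. For every $(R,T)$-method there is $f\in\mathcal F_d(L,D)$ such that*

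$$f(\hat x)-f_*\ \ge\ \frac{c\,LD^2}{R^2\,T^p\,\log^C(3T)} .$$

*The same bound holds at every point that the method queries.*

The proof is in Appendix C.2.

For $R=1$, the theorem says that no averaging, extrapolation or selection of iterates improves the silver exponent. For $T=1$, it recovers the classical $\Omega(LD^2/R^2)$ bound.

**Remark.** Passing the error to a new coordinate at selected long steps is an idea from the last-iterate lower bound of Ma & Chen (2026). Making this transfer nearly lossless, by turning the gradient in a plane, follows Ye & Liu (2026). Appendix B proves the versions of these tools that we need. The smoothed maximum of affine functions in Appendix C.2 is classical (Nemirovski & Yudin, 1983; Guzmán & Nemirovski, 2015). The new steps are the growing bound along the whole path in Theorem 1, and its use in concealing that maximum.

### 3.3. A matching averaging scheme

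Define schedules, in units of $1/L$, by

$$\mathbf s_0=(1),\qquad \mathbf s_{j+1}=\big(\mathbf s_j,\ (\sqrt2-1)\rho^j,\ \mathbf s_j\big).$$

The schedule $\mathbf s_j$ has length $2^{j+1}-1$ and sum $\rho^j$. It is a variant of the silver schedule, built by the recursive gluing of Altschuler & Parrilo (2025).

**Theorem 3 (Two-point averaging between runs).** *Let $j$ be the largest integer with $2^{j+1}-1\le T$. Set $w_0=y_1=0$. For $r=1,\dots,R$, let $w_r$ be the result of running GD from $y_r$ with schedule $\mathbf s_j$, and put*

$$y_{r+1}=w_r+\frac{r-1}{r+2}\,(w_r-w_{r-1}).$$

*This is an $(R,T)$-method, and for all $f\in\mathcal F_d(L,D)$,*

$$f(w_R)-f_*\le\frac{12\,LD^2}{R^2\,T^p}.$$

The proof is in Appendix C.3. It shows that a run satisfies the basic inequality of a single gradient step of length $\rho^j/L$, against every comparison point. The standard acceleration argument (Nesterov, 1983; Beck & Teboulle, 2009) then applies.

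The rounds need not have equal lengths.

**Corollary 4 (The optimal trade-off).** *Let $1\le R\le n$. Consider methods with at most $R$ rounds, of adaptively chosen lengths, and at most $n$ queries in total. Their minimax error $\mathcal E(n,R)$, in the worst case over the dimension, satisfies*

$$\frac{c\,LD^2}{R^{2-p}\,n^p\,\log^C(3n/R)}\ \le\ \mathcal E(n,R)\ \le\ \frac{C\,LD^2}{R^{2-p}\,n^p}.$$

*In particular, $\mathcal E(n,R)=O(LD^2/n^2)$ if and only if $R=\Omega(n)$.*

The proof is in Appendix C.4.

## 4. Discussion

**The logarithmic factor.** Our bounds determine both exponents but leave a factor $\log^C(3T)$, and we have not optimized the constants. We do not know whether this factor can be removed. For the last iterate alone, we claim no improvement over Jeong & Hong (2026).

**Other stepsize rules.** The lower bound uses the fact that the stepsizes of a round are nonnegative and fixed when the round begins. It does not cover random or negative stepsizes, or line search within a round.

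## 5. Conclusions

On smooth convex functions, averaging a single GD path does not improve the silver exponent, in contrast with the quadratic case. Averaging and restarting $R$ times improves the error by a factor $R^{2-p}$. Up to logarithmic factors, no deterministic rule for combining the iterates does better than a fixed two-point extrapolation.

## A. An idealized analysis

This section explains where the exponent comes from. The proofs do not rely on it.

Start at distance $r$ from the minimizer of a function with constant slope $r/s$. Steps of total size $s$ bring the iterate just short of the minimizer. A further step $b$ then overshoots by $rb/s$, and the construction can be repeated with this new distance.

Now take two blocks of total size $U$ each, separated by a step $b$. A single constant slope gives final gradient $r/(2U+b)$, while overshooting at $b$ gives $rb/U^2$. The two agree when $b=(\sqrt2-1)U$, and then $2U+b=\rho U$. Doubling the number of steps can thus safely multiply their sum by $\rho$, which suggests the threshold $T^p$.

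## B. Technical lemmas

Put $\beta=2-\sqrt2$, $\kappa=\beta\nu=0.4606\ldots$, and $\varphi(x)=x^\nu-\kappa\log x$.

**Lemma 1.** *For all $x,y>0$, we have $\varphi(x)>0.89$ and $\varphi(1+x+y)\le\varphi(x)+\varphi(y)$.*

*Proof.* We have

$$\varphi'(x)=\nu(x^\nu-\beta)/x,\qquad \varphi''(x)=\nu\big(\beta-(1-\nu)x^\nu\big)/x^2.$$

Hence $\min\varphi=\beta(1-\log\beta)>0.89$. Also, for some $\bar x$, the derivative $\varphi'$ strictly increases on $(0,\bar x]$ and strictly decreases on $[\bar x,\infty)$.

Let $H(x,y)=\varphi(x)+\varphi(y)-\varphi(1+x+y)$. For $x\le y$,

$$H(x,y)\ \ge\ \varphi(x)-\big[(1+x+y)^\nu-y^\nu\big]\ \ge\ 2x^\nu-(1+2x)^\nu-\kappa\log x .$$

The last expression tends to $+\infty$ as $x\to0$ or $x\to\infty$. For $x$ in a compact set, the bracket tends to $0$ uniformly as $y\to\infty$. So $\{H\le0\}$ is compact. It contains $(\rho,\rho)$, because $1+2\rho=\rho^2$ and $\rho^\nu=2$ give $H(\rho,\rho)=0$. Therefore $H$ attains its minimum at a critical point.

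At a critical point, $\varphi'(x)=\varphi'(y)=\varphi'(1+x+y)$. The shape of $\varphi'$ forces $x=y<\bar x<1+2x$. On this range $\varphi'(x)-\varphi'(1+2x)$ is strictly increasing, so there is at most one critical point. Since $\varphi'(\rho)=\nu\sqrt2/\rho=\varphi'(\rho^2)$, that point is $(\rho,\rho)$. ∎

**Lemma 2 (Relay).** *Let $h_1,\dots,h_m\ge0$ have sum $s$, where $m\ge0$. Let $0<\eta\le\frac1{10}$, $b\ge\eta^{-2}$ and $r>0$. There are a convex $1$-smooth $F:\mathbb R^2\to[0,\infty)$ and numbers $y^\circ\le0\le x^\circ$ and $r'>0$ such that:*

1. *$F(x,y^\circ)=0$ for all $x\le0$, and $F(x^\circ,y)=0$ for all $y\ge0$.*
2. *GD from $(r,y^\circ)$ with steps $h_1,\dots,h_m$ stays in $\{x\ge0,\ y\le0\}$. One more step, of size $b$, lands at $(x^\circ,r')$.*
3. *The gain $r'/r$ does not depend on $r$, and*
$$\frac{r'}r\ \ge\ \frac{e^{-5\eta}\,b}{s+3e^{2\pi/\eta}\sqrt b}.$$

*Proof.* By scaling, it suffices to treat one value of $r$. Put $\delta=b^{-1/2}\le\eta$, and define

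$$v=(\eta,-\eta),\qquad \omega(\alpha)=(\sin\alpha,\cos\alpha),\qquad g(\alpha)=v+\omega(\alpha).$$

Let $K_0$ be the part of the unit disc centered at $v$ that has nonnegative second coordinate. It contains $0$.

Set $\alpha_m=\arcsin(\delta-\eta)$ and $\alpha_*=\arccos\eta$, so that $\alpha_*-\alpha_m\le\pi/2$. For $\alpha\in[\alpha_m,\alpha_*]$,

$$g(\alpha)\in[\delta,1+\eta]\times[0,1],\qquad \sin\alpha+\cos\alpha\ge\tfrac12. \tag{3}$$

*Backward construction.* We define points $P_k$ whose projections $g_k$ onto $K_0$ satisfy $P_{k-1}=P_k+h_kg_{k-1}$. Start with $P_m=v+2\omega(\alpha_m)$ and $g_m=g(\alpha_m)$.

Suppose $k\ge1$ and $P_k=v+\sigma_k\omega(\alpha_k)$, with $\sigma_k\ge2$ and $\alpha_k\in[\alpha_m,\alpha_*)$. Since $v$ is a positive multiple of $\omega(3\pi/4)$, we can write

$$q:=\sigma_k\omega(\alpha_k)+h_kv=\|q\|\,\omega(\alpha),\qquad \alpha\in[\alpha_k,3\pi/4),\qquad \big|\|q\|-\sigma_k\big|\le h_k/4 .$$

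If $\alpha<\alpha_*$, set $\alpha_{k-1}=\alpha$ and $g_{k-1}=g(\alpha)$. Then $P_{k-1}=v+\sigma_{k-1}\omega(\alpha)$, where $\sigma_{k-1}=\|q\|+h_k\in[\sigma_k,\sigma_k+2h_k]$. This point projects to $g_{k-1}$. The component of $q$ orthogonal to $\omega(\alpha)$ is zero, so

$$\sigma_k\sin(\alpha-\alpha_k)=\eta h_k(\sin\alpha+\cos\alpha).$$

With (3), this gives

$$\alpha_{k-1}-\alpha_k\ \ge\ \frac{\eta h_k}{2\sigma_k}\ \ge\ \frac\eta4\log\frac{\sigma_{k-1}}{\sigma_k}. \tag{4}$$

If $\alpha\ge\alpha_*$, finish the construction by setting $g_j=g(\alpha_*)=(\eta+\sqrt{1-\eta^2},\,0)$ for all $j<k$. The normal cone of $K_0$ at this point contains $\omega(\alpha_*)$ and $(0,-1)$, and hence $(1,0)$. Write $q=a\,\omega(\alpha_*)+a'(0,-1)$. Here $a'\ge0$ and $a\ge\|q\|/\sqrt2$, so $a+h_k\ge1$. Thus

$$P_{k-1}-g(\alpha_*)=q+(h_k-1)\,\omega(\alpha_*)$$

lies in the normal cone. Earlier points differ from $P_{k-1}$ by nonnegative multiples of $(1,0)$, so they also project to $g(\alpha_*)$.

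*Bounds on the path.* Write $P_k=(u_k,w_k)$. Summing (4) shows that every radius $\sigma_k$ defined above is at most $2e^{2\pi/\eta}$. The second case does not change $w_k$. Since $u_m=2\delta-\eta$ and $0<w_m\le2$, for all $k\le m$ we get

$$-1\le u_k\le1+(1+\eta)s,\qquad 0\le w_k\le2e^{2\pi/\eta}.$$

The gradient $g_m$ has first coordinate $\delta$ and second coordinate at least $1-2\eta$. So $P_{m+1}=P_m-bg_m$ satisfies

$$-1-\sqrt b\le u_{m+1}\le0,\qquad -w_{m+1}\ge(1-2\eta)b-2\ge(1-3\eta)b .$$

*The function.* Let $K=\operatorname{conv}\{0,g_0,\dots,g_m\}\subset K_0$. Then $\nabla F_K(P_k)=g_k$ for $k\le m$. By (3), every $(g_u,g_w)\in K$ satisfies $g_u\ge\delta g_w\ge0$. Hence $F_K$ vanishes on $\{u\le0,\ \delta u+w\le0\}$.

Put $Q=2e^{2\pi/\eta}\sqrt b$, so that $\delta Q\ge w_0$ and $Q\ge1+\sqrt b$. Define

$$F(x,y)=F_K(x-Q,-y),\quad r=Q+u_0,\quad y^\circ=-w_0,\quad x^\circ=Q+u_{m+1},\quad r'=-w_{m+1}.$$

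Claims 1 and 2 follow from the bounds above. Claim 3 follows from $r\le(1+\eta)(s+3e^{2\pi/\eta}\sqrt b)$ and $(1-3\eta)/(1+\eta)\ge e^{-5\eta}$. ∎

We use two choices of $\eta$. Let $c_0=50\pi$, and let $b_0$ be a sufficiently large absolute constant. The choice $\eta=10\pi/\log b$ gives

$$\text{gain}\ \ge\ e^{-c_0/\log b}\,\frac{b}{s+b^{3/4}}\qquad(b>b_0). \tag{5}$$

The choice $\eta=1/10$ gives, for an absolute constant $c_1\in(0,1)$,

$$\text{gain}\ \ge\ \frac{c_1b}{s+\sqrt b}\ \ge\ \frac{c_1}2\sqrt{b/U}\qquad\big(\max\{s,100\}\le U\le b\big). \tag{6}$$

**Lemma 3 (Chain of relays).** *Suppose a schedule is cut into $N\ge0$ consecutive segments, and Lemma 2 applies to each segment with its last step as $b$. Let $\Lambda$ be the product of the gains, and let $r>0$ and $U\ge1$.*

*There are a convex $2$-smooth $F:\mathbb R^{N+1}\to[0,\infty)$ and a starting point at distance $r$ from a zero of $F$, with the following property. After the schedule, followed by any nonnegative steps of total size at most $U$, the GD iterate has value at least $r^2\Lambda^2/(8U)$.*

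*Proof.* Set $r_0=r$. Let $F_i,x_i^\circ,y_i^\circ,r_i$ be given by Lemma 2 for segment $i$ with input $r_{i-1}$, so that $r_N=r\Lambda$. With $\mu=r_N/(2U)$, define

$$F(\zeta_0,\dots,\zeta_N)=\sum_{i=1}^NF_i(\zeta_{i-1},\zeta_i)+F_{[0,\mu]}(\zeta_N).$$

Alternate terms involve disjoint coordinates, so $F$ is $2$-smooth. It vanishes at $(0,y_1^\circ,\dots,y_N^\circ)$. Start GD at $(r,y_1^\circ,\dots,y_N^\circ)$.

By induction, whenever a gradient is evaluated during segment $i$,

$$\zeta_j=x_{j+1}^\circ\ \ (j<i-1),\qquad \zeta_{i-1}\ge0,\qquad \zeta_i\le0,\qquad \zeta_j=y_j^\circ\ \ (j>i).$$

Indeed, at such a point every term except $F_i$ vanishes, and so has zero gradient. The pair $(\zeta_{i-1},\zeta_i)$ therefore follows the path in Lemma 2.

After the last segment, $\zeta_N=r_N$, and only the final term is active as long as $\zeta_N\ge0$. Its gradient is $\mu$ on $[\mu,\infty)$. The further steps therefore keep $\zeta_N\ge r_N/2\ge\mu$, and the value is at least $\mu\zeta_N/2\ge r_N^2/(8U)$. ∎

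For a schedule $h_1,\dots,h_m$ and a set $I=\{i_1<\dots<i_N\}\subset\{i:h_i>b_0\}$, put $i_0=0$ and, for $1\le j\le N$,

$$b_j=h_{i_j},\qquad \ell_j=b_j^{3/4}+\sum_{i_{j-1}<i<i_j}h_i,\qquad \Gamma(I)=\prod_{j=1}^Ne^{-c_0/\log b_j}\,\frac{b_j}{\ell_j}.$$

By (5), cutting the schedule at $I$ gives a chain on $h_1,\dots,h_{i_N}$ with $\Lambda\ge\Gamma(I)$.

**Lemma 4 (Schedules that do not amplify).** *If $m\le T$ and $\Gamma(I)<2$ for every $I$, then $\sum_ih_i\le CT^p\log^C(3T)$.*

*Proof.* Define $A(I)=\sum_j\ell_j^\nu$ and $\Phi(I)=\log(2/\Gamma(I))\ge0$. For $\theta\ge b_0$, let $I_\theta=\{i:h_i>\theta\}$ and $N(\theta)=|I_\theta|$.

*Removing one index.* Remove from $I$ an index with step $b$ and length $\ell$, and put $\tilde b=b-b^{3/4}$. We claim that the resulting changes in $A$ and $\Phi$ satisfy

$$\Delta A\le\kappa\tilde b^{\,\nu}\big(\Delta\Phi+c_0/\log b\big). \tag{7}$$

If the index has a successor of length $\ell'$, the successor's length becomes $\ell''=\ell+\ell'+\tilde b$. Lemma 1, applied at $\ell/\tilde b$ and $\ell'/\tilde b$, gives

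$$\Delta A\le\kappa\tilde b^{\,\nu}\log\frac{\tilde b\,\ell''}{\ell\ell'},\qquad\text{while}\qquad \Delta\Phi+\frac{c_0}{\log b}=\log\frac{b\,\ell''}{\ell\ell'}.$$

If it has no successor, then $\Delta A=-\ell^\nu\le\kappa\tilde b^{\,\nu}\log(\tilde b/\ell)$ because $\varphi\ge0$, while $\Delta\Phi+c_0/\log b=\log(b/\ell)$. Since $\tilde b\le b$, both cases give (7).

*Summation by parts.* Pass from $I_{b_0}$ to $I_\theta$ by removing steps in increasing order of size. The weights $\tilde b^{\,\nu}$ are nondecreasing and at most $\theta^\nu$, and $\Phi\ge0$ throughout. Hence $\sum\tilde b^{\,\nu}\Delta\Phi\le\theta^\nu\Phi(I_\theta)$. Writing $\Sigma(\theta)=\sum_{b_0<h_i\le\theta}h_i^\nu/\log h_i$, we obtain

$$A(I_\theta)\le A(I_{b_0})+\kappa\theta^\nu\Phi(I_\theta)+\kappa c_0\Sigma(\theta).$$

For $b_0$ large, subadditivity of $x^\nu$ gives

$$A(I_{b_0})\le Tb_0^\nu+\Sigma(\theta)+\sum_{h_i>\theta}h_i^{3\nu/4}.$$

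Combine these two bounds and divide by $\theta^\nu$. With $b_j,\ell_j$ now referring to $I_\theta$,

$$\sum_{j=1}^{N(\theta)}\left[\varphi\Big(\frac{\ell_j}\theta\Big)-\Big(\frac{b_j^{3/4}}\theta\Big)^\nu+\kappa\log\frac{b_j}\theta-\frac{\kappa c_0}{\log b_j}\right]\le\kappa\log2+\frac{C\,(T+\Sigma(\theta))}{\theta^\nu}. \tag{8}$$

Each bracket is at least $1/2$ when $b_0$ is large. To see this, put $y=b_j^{3/4}/\theta$.

- If $y^\nu\le1/4$, the bracket is at least $0.89-0.25-\kappa c_0/\log b_0$.
- Otherwise, put $z=\ell_j/b_j^{3/4}\ge1$. The bracket is at least
$$\tfrac14(z^\nu-1)-\kappa\log z+\tfrac\kappa4\log b_0-\kappa c_0/\log b_0,$$
and the part depending on $z$ is bounded below by an absolute constant.

Since $\kappa\log2<1/3$, inequality (8) yields

$$\theta^\nu N(\theta)\le C\,(T+\Sigma(\theta))$$

when $N(\theta)\ge1$. This bound is trivial when $N(\theta)=0$.

*Summing over scales.* Let $\theta_j=2^jb_0$ and $Q_j=\theta_j^\nu N(\theta_j)$. Grouping the steps dyadically gives, for an absolute constant $C_1\ge1$,

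$$Q_j\le C_1T+C_1\sum_{i<j}\frac{Q_i}{i+1}.$$

By induction, $Q_j\le C_1T\prod_{i=1}^j(1+C_1/i)\le C_1T(j+1)^{C_1}$.

If no step exceeds $b_0$, we are done. Otherwise let $J$ be the largest index with $N(\theta_J)\ge1$, and put $Y=C_1T(J+1)^{C_1}$. Then $\theta_J^\nu\le Y$, which forces $J\le C\log(3T)$. Finally,

$$\sum_ih_i\le Tb_0+2\sum_{j\le J}\theta_j^{1-\nu}Q_j\le Tb_0+C\theta_J^{1-\nu}Y\le CY^p. \qquad∎$$

## C. Proofs of the main results

### C.1. Proof of Theorem 1

Let $U\ge\max\{100,T\}$ be an upper bound of the form given by Lemma 4, and set $V=128U/c_1^2$. We construct a $2$-smooth function for the steps $h_k/4$. Dividing it by $4$ gives a $\frac12$-smooth function with the same path under the steps $h_k$.

**Epochs.** Let $k_0=0$. Given $k_j$, let $k_{j+1}$ be the first index $k>k_j$ such that the schedule $h_{k_j+1}/4,\dots,h_k/4$ has a set $I$ with $\Gamma(I)\ge2$. By minimality, this set ends at $k_{j+1}$. Put $E_j=\{k_j,\dots,k_{j+1}-1\}$. If there is no such index, put $E_j=\{k_j,\dots,m\}$ and stop.

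Lemma 4 gives $S_k-S_{k_j}\le4U\le V/4$ for $k\in E_j$. This proves the first claim.

**Gain over one epoch.** Let $b=h_{k_{j+1}}/4$ and $s_j=S_{k_{j+1}}-S_{k_j}\le V/4+4b$. We claim that the steps $k_j+1,\dots,k_{j+1}$ admit a chain with

$$\Lambda^2\ge\tfrac94\,(1+s_j/V).$$

If $b\le V/8$, the right side is at most $63/16<4$, so the set $I$ suffices. If $b>V/8$, use a single relay. Then (6) gives $\Lambda^2\ge c_1^2b/(4U)=32b/V$, while $1+s_j/V\le14b/V$. This proves the claim.

Concatenating these chains gives a chain on the first $k_j$ steps with

$$\Lambda^2\ge(9/4)^j\,(1+S_{k_j}/V).$$

**One summand per epoch.** For each $j$, apply Lemma 3 to this chain with $r^2=(2/3)^j$, and translate the starting point to the origin. Let $\psi$ be one quarter of the direct sum of the resulting functions.

There are at most $T+1$ summands, each with at most $T+1$ coordinates. The function $\psi$ has a zero of squared norm at most $\sum_j(2/3)^j\le3$.

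The summands are nonnegative and evolve independently. For $k\in E_j$, summand $j$ alone gives

$$\psi(z_k)\ \ge\ \frac{(3/2)^j\,(V+S_{k_j})}{32\,UV}\ \ge\ \frac{(3/2)^j\,(V+S_k)}{64\,UV}\ \ge\ \Big(\frac32\Big)^j\frac{V+S_k}{V^2}. \qquad∎$$

### C.2. Proof of Theorem 2

Let $V=V(T)$ be as in Theorem 1, and set

$$\tau=V+1,\qquad \gamma=\frac1{8V^2},\qquad J=\lceil\log_{3/2}(32V^4)\rceil,\qquad M=R(J+1)+1.$$

Define levels $\lambda_i=(2M+1-i)\tau$. After rescaling the variable and the objective, we may assume $L=1$ and $D^2=8M^3\tau^2$.

**The resisting oracle.** We maintain a convex function $G\ge0$, initially $G=0$, and answer each query using its Moreau envelope. A modification of $G$ is *admissible* if it does not decrease $G$ anywhere and does not change its value at any earlier proximal point. Such a modification preserves the subgradients used so far. By (2), it therefore preserves all earlier answers. The hard function $f$ will be the envelope of the final $G$.

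A *fresh* direction is a unit vector orthogonal to all directions introduced before and to all queries so far, including the current one. The function $G$ depends only on the directions introduced. Hence a fresh direction is also orthogonal to all earlier proximal points. We use at most $M+R(1+(T+1)^2)$ directions, so $d\ge CRT^2$ suffices.

Within a round, $G$ has the form $B$ or $B+\max\{W,0\}$. To *add a piece*, when $i$ pieces have been added so far, means to choose a fresh $a_{i+1}$ and replace

$$B\leftarrow\max\{B,\ \lambda_{i+1}-\langle a_{i+1},\cdot\rangle\}.$$

In a round with queries $x_0,\dots,x_{T-1}$, we proceed as follows.

1. Before answering $x_0$, set $B$ equal to the current $G$ and add a piece. Call its direction $a$, and write $\xi_k=\langle a,x_k\rangle$.

2. Let $k^\circ\ge1$ be the first index, if any, with $\xi_{k^\circ}\ge\xi_{k^\circ-1}+3$. Before answering $x_{k^\circ}$, apply Theorem 1 to the remaining steps $h_{k^\circ+1},\dots,h_{T-1}$. This gives $\psi$, $z_k$, $S_k$ and $E_j$, with time counted from $k^\circ$. Define
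$$\psi_\gamma(z)=\gamma\,\psi(z/\sqrt\gamma),\qquad \Psi(y)=\max_v\{\psi_\gamma(y+v)-\tfrac12\|v\|^2\}.$$
Choose a fresh direction $a'$ and a matrix $Z$ whose rows are further fresh directions. From now on in this round, $G=B+\max\{W,0\}$, where
$$W(x)=\gamma\big(\langle a-a',x\rangle-\xi_{k^\circ-1}-1\big)+\Psi(Zx)-\Psi(0).$$

3. For each epoch $E_j$ with $j<J$, add a piece before answering its first query. In particular, a piece is added at $k^\circ$.

We treat the output $\hat x$ as the first query of one more round. In total, at most $M$ pieces are added.

**Two observations.** First, suppose $a_i$ was introduced in the current round. Then $B$ depends on $\langle a_i,x\rangle$ only through one term of a maximum, so

$$-1\le\langle a_i,g\rangle\le0\qquad\text{for every subgradient }g\text{ of }B. \tag{9}$$

Second, $\Psi$ is finite and convex, since $\psi_\gamma$ is convex and $\frac12$-smooth. At $y=z-\nabla\psi_\gamma(z)$, the concave maximization defining $\Psi$ is solved by $v=\nabla\psi_\gamma(z)$. Therefore

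$$\nabla\psi_\gamma(z)\in\partial\Psi(y),\qquad \Psi(y)=\psi_\gamma(z)-\tfrac12\|\nabla\psi_\gamma(z)\|^2\ge\tfrac12\psi_\gamma(z). \tag{10}$$

Also, $\psi_\gamma(v)\le\frac14\|v-\sqrt\gamma z_*\|^2$ gives $\Psi(0)\le\gamma\|z_*\|^2/2\le3\gamma/2$.

**The invariant.** Let $i$ be the current number of pieces. We show by induction over the queries that all modifications are admissible, and that:

- every proximal point $y$ so far satisfies $G(y)\ge\lambda_{i+1}$;
- it also satisfies $B(y)\ge\lambda_{i+1}$, unless it belongs to an epoch $E_j$ of the current round with $j\ge J$.

Adding a piece is admissible under this invariant. The new piece equals $\lambda_{i+1}$ at all earlier proximal points, and $B\ge\lambda_{i+1}$ at all of them whenever a piece is added.

*Queries before $k^\circ$.* This case covers the whole round if $k^\circ$ does not exist. Here $G=B$ and $\xi_0=0$. By (9) and the definition of $k^\circ$, we have $0\le\xi_k-\xi_{k-1}<3$. So the proximal point $y$ of $x_k$ satisfies

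$$\langle a,y\rangle\le\xi_k+1\le3T+1\le\tau,$$

and hence $B(y)\ge\lambda_i-\tau=\lambda_{i+1}$.

Moreover, every proximal point before time $k^\circ$, including those of earlier rounds, has $\langle a,y\rangle\le\xi_{k^\circ-1}+1$. Thus $W(y)\le0$ at all these points, and step 2 is admissible.

*Queries from $k^\circ$ on.* Let $x=x_{k^\circ+k}$ with $k\in E_j$. We also carry the induction hypothesis

$$Zx=\sqrt\gamma\,z_k,\qquad \langle a',x\rangle=\gamma S_k,\qquad \langle a,x\rangle\ge\xi_{k^\circ}-\gamma S_k, \tag{11}$$

which holds for $k=0$.

Let $y=x-g$ be the proximal point of $x$ for the function $B+W$. Since $B$ does not depend on the directions $a'$ and $Z$, (10) gives

$$g=g_B+\gamma(a-a')+Z^\top\nabla\psi_\gamma(Zx),\qquad g_B\in\partial B(y). \tag{12}$$

By (9) and (11), $\langle a-a',y\rangle\ge\xi_{k^\circ}-2\gamma(S_k+1)$. Using $\xi_{k^\circ}\ge\xi_{k^\circ-1}+3$, then (10) and Theorem 1, we get

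$$W(y)\ \ge\ 2\gamma-2\gamma^2(S_k+1)+\frac\gamma2\psi(z_k)-\frac{3\gamma}2\ \ge\ \Big(\frac32\Big)^j\,\frac{S_k+1}{32V^4}\ >\ 0. \tag{13}$$

Here we used $\gamma/(2V^2)=4\gamma^2$ and $2\gamma^2=1/(32V^4)$.

So $G\ge B+W$ holds with equality at $y$, and $y$ is also the proximal point for $G$. The oracle therefore returns (12), which gives (11) at the next query.

The latest piece was added at or after time $k^\circ$, so $a_i\ne a$. By (9) and (12), a step of size $h$ increases $\langle a_i,x\rangle$ by at most $h$. There are two cases.

- If $j<J$, the piece was added at the start of $E_j$. The first claim of Theorem 1 gives $\langle a_i,y\rangle\le V+1=\tau$, so $B(y)\ge\lambda_{i+1}$.
- If $j\ge J$, then $\langle a_i,y\rangle\le S_k+1\le W(y)$ by (13). So $G(y)\ge\lambda_i-\langle a_i,y\rangle+W(y)\ge\lambda_i$.

This proves the invariant.

**Conclusion.** By (2) and the invariant, $f\ge\lambda_{M+1}=M\tau$ at every query and at $\hat x$.

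Let $x_*$ have coordinate $2M\tau$ along every $a_i$ and every $a'$, and no other components. All pieces are nonpositive at $x_*$, and so is every $W$. Hence $G(x_*)=0$, so $x_*$ minimizes $f$ and $f_*=0$. Also $\|x_*\|^2\le2M(2M\tau)^2=D^2$. Therefore $f\in\mathcal F_d(1,D)$, and

$$f(\hat x)-f_*\ \ge\ M\tau\ =\ \frac{D^2}{8M^2\tau}\ \ge\ \frac{D^2}{8R^2(J+2)^2(V+1)}.$$

The theorem follows from $V\le CT^p\log^C(3T)$ and $J\le C\log(3T)$. ∎

### C.3. Proof of Theorem 3

Take $L=1$.

**One run.** Let $U=\rho^j$, and let $z$ be the result of running $\mathbf s_j$ from $x$. We prove by induction on $j$ that, for every $u$,

$$U\big(f(z)-f(u)\big)+\tfrac{U^2}2\|\nabla f(z)\|^2+\tfrac12\|z-u\|^2\le\tfrac12\|x-u\|^2. \tag{14}$$

For any step $y'=y-bg$ with $g=\nabla f(y)$ and $b\ge0$, convexity gives

$$b\big(f(y)-f(u)\big)+\tfrac12\|y'-u\|^2\le\tfrac12\|y-u\|^2+\tfrac{b^2}2\|g\|^2. \tag{15}$$

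For $b=1$, inequality (1) gives $f(y)-f(y')\ge\frac12\|g\|^2+\frac12\|\nabla f(y')\|^2$. Together with (15), this proves the case $j=0$.

For the induction step, let $x\to y$ be a run of $\mathbf s_j$. Let $y'=y-bg$ with $g=\nabla f(y)$ and $b=(\sqrt2-1)U$, and let $y'\to z$ be a second run. Put $g'=\nabla f(z)$ and $\Delta=f(y)-f(z)$.

Apply (14) to the second run with $u=y$ and with $u=z$. Using $\langle g,y-z\rangle\ge\Delta$, we get

$$-U\Delta+\tfrac{U^2}2\|g'\|^2+\tfrac12\|z-y\|^2\le\tfrac{b^2}2\|g\|^2,$$

$$\tfrac{U^2}2\|g'\|^2\le\tfrac12\|z-y\|^2-b\Delta+\tfrac{b^2}2\|g\|^2.$$

Their sum is

$$(U-b)\Delta\ge U^2\|g'\|^2-b^2\|g\|^2. \tag{16}$$

Now add (14) for both runs and (15) for the middle step, with the same $u$. Since $2U+b=\rho U$,

$$\rho U\big(f(z)-f(u)\big)+(U+b)\Delta+\tfrac{U^2-b^2}2\|g\|^2+\tfrac{U^2}2\|g'\|^2+\tfrac12\|z-u\|^2\le\tfrac12\|x-u\|^2.$$

Substitute (16), using the identities

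$$U+b=\rho(U-b),\qquad \rho b^2=\tfrac12(U^2-b^2),\qquad \rho+\tfrac12=\tfrac12\rho^2.$$

This gives (14) with $\rho U$ in place of $U$.

**Several runs.** Let $x_*$ be a minimizer of norm at most $D$. Put $\theta_r=2/(r+1)$ and $\Delta_r=f(w_r)-f_*$. Let $v_0=0$ and $v_r=w_{r-1}+(w_r-w_{r-1})/\theta_r$. Then $y_r=(1-\theta_r)w_{r-1}+\theta_rv_{r-1}$.

Apply (14) with $u=(1-\theta_r)w_{r-1}+\theta_rx_*$, use convexity, and divide by $\theta_r^2$:

$$\tfrac U4\big[(r+1)^2\Delta_r-(r^2-1)\Delta_{r-1}\big]\le\tfrac12\|v_{r-1}-x_*\|^2-\tfrac12\|v_r-x_*\|^2.$$

Summing over $r$ gives $\Delta_R\le2D^2/(U(R+1)^2)$. The choice of $j$ gives $2^{j+2}>T$, so $U\ge T^p/\rho^2$. The bound follows because $2\rho^2<12$.

Each run uses at most $T$ gradients, and its endpoint is computable from them. Padding with zero steps makes this an $(R,T)$-method. ∎

### C.4. Proof of Corollary 4

For the upper bound, apply Theorem 3 with $T=\lfloor n/R\rfloor\ge n/(2R)$.

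For the lower bound, let $T=\lceil n/R\rceil\le2n/R$. Cut every round into parts of at most $T$ queries, padding where necessary. There are at most $n/T+R\le2R$ parts, so the method is simulated by a $(2R,T)$-method, and Theorem 2 applies.

The last assertion holds because $x^{2-p}/\log^C(3x)\to\infty$ as $x=n/R\to\infty$. ∎
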